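\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rset}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Complexity of safe stopping rules for minimizing convex functions with H\"olderian growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Restarted proximal point and subgradient methods approach the optimal set quickly under H\"olderian growth, even when the growth moduli are unknown. To know that an iterate is close, however, one has to trust values of these moduli. We determine the cost of dispensing with this trust in stochastic convex minimization. A stopping rule is \emph{safe} if, on every convex problem with $L$-Lipschitz losses, it rarely returns a point at distance more than $\epsilon$ from the optimal set. Put $\kappa=L/(\sigma_F\epsilon^{\gamma-1})$. The number of sampled losses that a safe rule needs in order to stop on problems in $\rset^n$ with growth $\sigma_F\norm{x-x^*}^\gamma$ is of order
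\[
\kappa^2+\kappa\, n^{\frac{\gamma}{\gamma+2}}+\kappa^{1+\frac1\gamma}\,n^{1-\frac1\gamma},
\]
up to a factor $\log^4\kappa$ on the first term when $\gamma=1$. Reaching the solution is dimension-free, whereas certifying it costs $n^{1/3}$ at a sharp minimum and $\sqrt n$ under quadratic growth, where the exponent changes form. The lower bound holds for all procedures. The upper bound is attained by an inexact proximal point scheme that uses neither $\gamma$ nor $\sigma_F$. Certifying the growth constant itself takes a number of samples linear in $n$.
\end{abstract}

\section{Introduction}

We study the composite convex problem
\begin{align}\label{problem}
F^*=\min_{x\in\rset^n}\;\{F(x):=\E f(x;\xi)+\psi(x)\}.
\end{align}
Each loss $f(\cdot;\xi)$ is convex and $L$-Lipschitz on $\rset^n$, and $\psi$ is a known proper closed convex function. The law of $\xi$ is unknown. We observe independent losses $f_i=f(\cdot;\xi_i)$ as whole functions, as one does in robust regression or in support vector machines. The optimal set is $X^*$. The problem has $\gamma$-H\"olderian growth around $x^*$, where $\gamma\ge1$, if $x^*\in X^*$ and
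\begin{align*}
\gamma\text{-HG}:\qquad F(x)-F^*\ge\sigma_F\norm{x-x^*}^\gamma\qquad\forall x\in\dom F.
\end{align*}
The cases $\gamma=1$ and $\gamma=2$ are sharp minima and quadratic growth.

Growth conditions turn rates for function values into rates for $\dist_{X^*}$. P\u atra\c scu and Irofti \cite{PI} proved such rates for the Inexact Proximal Point Algorithm (IPPA), and tabulated its cost according to which constants are known. Adaptation to unknown growth is now well understood for deterministic oracles \cite{RA,JTZ,KVDG}. For \eqref{problem}, restarted stochastic methods reach distance $\epsilon$ from about $\kappa^2$ samples, up to logarithms, where $\kappa=L/(\sigma_F\epsilon^{\gamma-1})$. They do so in every dimension and without knowing $\gamma$ or $\sigma_F$ \cite{JN,LZZJY,ALD}.

These results do not tell the user when the goal has been reached. IPPA stops when an approximate gradient of the Moreau envelope is small. Lemma 3.1 of \cite{PI} converts that test into a distance bound, and the conversion involves $\gamma$ and $\sigma_F$. The moduli that restarts remove from the iteration thus return in the stopping rule, and a wrong value gives a wrong guarantee. We ask for the cost of a guarantee that rests only on the data, convexity and the Lipschitz bound.

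Fix $\epsilon>0$ and $\beta\in(0,1/4]$. A \emph{procedure} observes $m$ losses and either returns a point $y$ or abstains. It may be randomized.
\begin{itemize}
\item It is \emph{safe} if, on \emph{every} problem \eqref{problem}, it returns a point with $\dist_{X^*}(y)>\epsilon$ with probability at most $\beta$.
\item It is \emph{effective} for $(\gamma,\sigma_F)$ if, on every problem satisfying $\gamma$-HG with constant $\sigma_F$, it returns a point with probability at least $1-\beta$.
\end{itemize}
We also consider a stronger guarantee, which certifies an amount of growth. A procedure is \emph{safe with margin} $\delta\ge0$ if, on every problem, it returns a point violating
\begin{align}\label{claim}
F(x)>F(y)+\delta\qquad\text{whenever }\norm{x-y}\ge\epsilon
\end{align}
with probability at most $\beta$. By \eqref{claim}, $X^*$ is nonempty and lies within distance $\epsilon$ of $y$, so such a procedure is safe.

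Validation of optimal \emph{values} is classical \cite{MMW} and can be done without dependence on the dimension \cite{GJN}. Confidence sets for \emph{solutions} are built from level sets of the sampled objective, through uniform convergence \cite{Vog} or through comparison with an independent pilot estimate \cite{WRB,TK}. Their size depends on how far those level sets extend. The general estimates for this, with or without growth, call for at least $n$ samples \cite{SDR,LZZJY,CLY}. Without growth, that many are indeed needed by empirical minimization \cite{Fel,BL}. These lower bounds concern one particular estimator, and other estimators avoid them. We know of no earlier bound for safe procedures that is sublinear in $n$, and of no lower bound for them that grows with $n$.

\vspace{8pt}
\noindent\textbf{Contributions}. Our results are expressed through
\begin{align}\label{rate}
\M=\kappa^2+\kappa\,n^{\frac{\gamma}{\gamma+2}}+\kappa^{1+\frac1\gamma}\,n^{1-\frac1\gamma}.
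\end{align}

\noindent\textit{A safe stopping rule for IPPA}. We give a procedure that is safe on all problems and stops after $O(\M)$ samples under $\gamma$-HG (Theorems \ref{th:safe} and \ref{th:upper}). It does not use $\gamma$ or $\sigma_F$. For $\gamma=1$ the term $\kappa^2$ carries an extra factor $\log^4(e\kappa)$.

\vspace{4pt}
\noindent\textit{Optimality}. Every safe and effective procedure needs $\Omega(\M)$ samples, even if it is designed for one pair $(\gamma,\sigma_F)$ (Theorem \ref{th:lower}). Hence certification is polynomially harder in $n$ than minimization.

\vspace{4pt}
\noindent\textit{The cost of certifying growth}. A margin $\delta=\tau\sigma_F\epsilon^\gamma$ adds a term of exact order $\kappa n\tau^{2/\gamma}$. The natural plan of first verifying $\sigma_F$ up to a constant factor and then applying an error bound therefore costs $\kappa n$ samples, which is suboptimal in $n$ for every $\gamma$.

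\vspace{4pt}
\noindent All our bounds count samples. The final test of our procedure asks whether a convex level set lies inside a ball, and we do not claim that this can be decided in polynomial time.

\subsection{Notations and preliminaries}

The norm $\norm\cdot$ is Euclidean, $\iota_Q$ is the indicator of $Q$, and $\dist_\emptyset=\infty$. For a convex function $h$, the minimum value and the minimizer of $h(z)+\frac1{2\mu}\norm{z-x}^2$ are $h_\mu(x)$ and $\prox^h_\mu(x)$. The map $\prox_\mu^h$ is nonexpansive, and $(x-\prox^h_\mu(x))/\mu\in\partial h(\prox^h_\mu(x))$. For a batch $B$ of samples and a radius $t>0$ we write
\[
\hat F_B=\frac1{|B|}\sum_{i\in B}f_i+\psi,\qquad \kappa(t)=\frac{L}{\sigma_Ft^{\gamma-1}},\qquad\kappa=\kappa(\epsilon).
\]
We make the usual measurability assumptions and use four published facts.
\begin{itemize}
\item[(F1)] If $v\in\partial F(x)$, there is a measurable $g(\xi)\in\partial f(x;\xi)$ with $v-\E g\in\partial\psi(x)$ \cite{Ber}.
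\item[(F2)] If $X_1,\dots,X_M\ge0$ are independent with mean $1$, then $\PP(\sum_iX_i<M+1)\ge1/13$ \cite[Theorem 1]{Fei}.
\item[(F3)] Let $\omega$ be standard Gaussian, $S\subset\rset^n$ nonempty and bounded, and $\varphi=\sup_{u\in S}\ip\omega u$. Then $\mathrm{Var}\,\varphi\le\sup_{u\in S}\norm u^2$, by the Gaussian Poincar\'e inequality. Every $1$-separated subset of $S$ has at most $\exp(C(\E\varphi)^2)$ points, with $C$ absolute, by Sudakov's inequality \cite[Section 7.4]{Ver}.
\item[(F4)] There is an absolute $C_0$ such that, if $k\ge C_0\rho^{-2}\log(2H)$, some $V\in\rset^{k\times H}$ satisfies $\big|\norm{V\lambda}-\norm\lambda\big|\le\rho\norm\lambda_1$ for all $\lambda$. This is \cite[Theorem 9.1.1]{Ver} applied to the $\ell_1$ ball.
\end{itemize}

\noindent\textit{Paper structure}. Section \ref{sec:growth} determines how much growth a sampled objective retains. Section \ref{sec:alg} presents the algorithm and its stopping rule. Section \ref{sec:upper} bounds its sample complexity, and Section \ref{sec:lower} gives the lower bounds. Proofs are collected in the Appendix.

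\section{H\"olderian growth of sampled objectives}\label{sec:growth}

Throughout this section $\gamma$-HG holds. Following \cite{CLY}, we split each loss into a linear part and a nonnegative part. Take $g(\xi)$ from (F1) with $x=x^*$ and $v=0$, and put $\zeta=g-\E g$ and
\begin{align*}
D(u;\xi)&=f(x^*+u;\xi)-f(x^*;\xi)-\ip{g(\xi)}u,\\
\chi(u)&=\psi(x^*+u)-\psi(x^*)+\ip{\E g}u .
\end{align*}
Then $0\le D(u;\xi)\le2L\norm u$, $\chi\ge0$ and $\E\norm\zeta^2\le L^2$. Moreover $F(x^*+u)-F^*=\E D(u;\xi)+\chi(u)$, and
\begin{align}\label{split}
\hat F_B(x^*+u)-\hat F_B(x^*)=\frac1{|B|}\sum_{i\in B}\big[D(u;\xi_i)+\chi(u)+\ip{\zeta_i}u\big].
\end{align}
Fix a radius $R$ with $\kappa(R)\ge1$ and rescale the nonnegative part:
\begin{gather*}
\tilde\chi(u)=\inf_v\{\chi(v)+3L\norm{u-v}\},\qquad h(u;\xi)=\frac{D(Ru;\xi)+\tilde\chi(Ru)}{5LR},\\
s(t)=\frac1{5\kappa(tR)}.
\end{gather*}
The functions $h_i=h(\cdot;\xi_i)$ are convex, $1$-Lipschitz, nonnegative and zero at the origin. The first lemma is a version in expectation of the growth of Moreau envelopes in \cite[Lemma 2.1]{PI}.

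\begin{lemma}\label{lem:envelope}
Let $t\in(0,1]$. Then $\E h(u)\ge s(t)(\norm u-t)$ for all $u$. If $\norm u=2t$, $\mu>0$ and $\lambda\in[0,1]$, then
\[
\E h_\mu(u)\ge\lambda\,t\,s(t)-\mu\lambda^2/2 .
\]
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

With fewer than $n$ samples, $\sum_ih_i$ can be almost flat in many directions. It nevertheless dominates any small linear function \emph{fixed in advance}, up to a small constant. We build the required subgradients by a proximal point recursion with growing parameter $\mu$. As in the golfing scheme of \cite{Gro}, each new sample corrects the residual left by the earlier ones. For $\rho\in(0,1]$ let
\[
J=\lceil\log_2(1/\rho)\rceil,\qquad\Lambda=\sum_{j=0}^J2^{-j(\gamma-1)} .
\]
For $\gamma>1$, $\Lambda$ is bounded in terms of $\gamma$. For $\gamma=1$ it equals $J+1$.

\begin{lemma}\label{lem:absorb}
Let $s=s(\rho)$, $N\ge64\Lambda/s^2$ and $W=Ns/50$. For every fixed $w$ with $\norm w\le W$, with probability at least $1-e^{-Ns^2/128}$,
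\[
\sum_{i=1}^Nh_i(u)\ge\ip wu-11\rho W\qquad\text{for all }\norm u\le4 .
\]
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

We use this lemma in two ways. First, the linear noise of one half of the sample is a fixed vector for the other half, so the two halves neutralize each other's noise. Second, a Gaussian choice of $w$ shows that the almost flat directions have entropy $O(n\rho^2+1)$ instead of $n$. Fresh samples then remove these directions.

\begin{theorem}\label{th:growth}
For every $\alpha\in(0,1)$ there is $C_\alpha$ with the following property. Let $\kappa(R)\ge1$ and $\rho\in(0,1]$, and let $|B|$ be a multiple of $4$ with
\[
|B|\ge C_\alpha\big(\Lambda\,\kappa(\rho R)^2+\kappa(R)\,n\rho^2\big).
\]
Then, with probability at least $1-\alpha$,
\[
\hat F_B(x)\ge\hat F_B(x^*)+\tfrac1{10}\sigma_F(\rho R)^\gamma\qquad\text{whenever }\norm{x-x^*}\ge4R .
\]
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

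Thus at radius $4R$ the sampled objective retains the growth that $F$ has at the smaller radius $\rho R$. A stopping rule can exploit a small $\rho$ only if it draws conclusions from a very small increase of $\hat F_B$.

\section{Certified Inexact Proximal Point algorithm}\label{sec:alg}

A proximal step on a fresh batch is an inexact proximal step on $F$. Indeed, let $p=\prox^F_\mu(y)$. By (F1), $(y-p)/\mu+\bar e\in\partial\hat F_B(p)$, where $\bar e$ is an average of $|B|$ independent centered subgradients. Hence $p=\prox_\mu^{\hat F_B}(y+\mu\bar e)$, and
\begin{align}\label{inexact}
\norm{\prox_\mu^{\hat F_B}(y)-\prox_\mu^F(y)}\le\mu\norm{\bar e},\qquad\E\norm{\bar e}^2\le L^2/|B| .
\end{align}
This is the inexactness criterion of \cite{PI}. Algorithm 1 runs such steps with shrinking radii, as in \cite{JN,ALD}, once for each possible number $K$ of steps. It keeps the best output and tests it.

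\begin{algorithm}[h]
\caption{Certified IPPA $(M,L,\epsilon,\beta,\delta)$, with $M$ a multiple of $4$}
$\bar K:=\lceil\log_2M\rceil$, \ $T:=\lceil13\log(1/\beta)\rceil$, \ $\eta_j:=j^2L\sqrt{20/(\beta M)}$\;
Draw independent batches $B_0,A_0,\dots,A_T$ of size $M$, and $B_j$ of size $\lceil M/j^2\rceil$ for $1\le j\le\bar K$\;
Let $x^0$ minimize $\hat F_{B_0}$, and abstain if there is no minimizer\;
\For{$K=1,\dots,\bar K$}{
$y^K:=x^0$\;
\For{$j=K,K-1,\dots,1$}{
$y^K:=\prox_\mu^{\hat F_{B_j}}(y^K)$ with $\mu=2^{j-K-3}\epsilon/\eta_j$\;}
}
Let $y$ minimize $\hat F_{A_0}$ over $\{y^1,\dots,y^{\bar K}\}$\;
Return $y$ if \eqref{test} holds for each $A\in\{A_1,\dots,A_T\}$, and abstain otherwise\;
\end{algorithm}

\noindent The algorithm uses at most $(T+5)M$ samples. Its stopping criterion is
\begin{align}\label{test}
\hat F_A(x)\ge\hat F_A(y)+\delta+\frac{2L\epsilon}M\qquad\text{for all $x$ with }\norm{x-y}=\epsilon .
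\end{align}
The slack in \eqref{test} is of order $1/M$, far below the sampling error $1/\sqrt M$. This suffices because each batch only has to expose a false claim with constant probability. Repeating a median-type statement over a few batches is also the principle of \cite{KBW}.

\begin{theorem}\label{th:safe}
For every $M$ and every $\delta\ge0$, Algorithm 1 is safe with margin $\delta$. No growth assumption is needed.
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

\section{Sample complexity of Certified IPPA}\label{sec:upper}

\begin{theorem}\label{th:upper}
For all $\gamma\ge1$ and $\beta\in(0,1/4]$ there is $C=C(\gamma,\beta)$ with the following property. Let $\gamma$-HG hold with $\kappa\ge1$, and let $\delta=\tau\sigma_F\epsilon^\gamma$ with $0\le\tau\le8^{-\gamma}/40$. Algorithm 1 returns a point with probability at least $1-\beta$ in each of the following cases.

\noindent$(i)$ $\gamma>1$ and
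\[
M\ge C\Big(\kappa^2+\kappa\,n^{\frac\gamma{\gamma+2}}+\kappa^{1+\frac1\gamma}n^{1-\frac1\gamma}+\kappa\,n\,\tau^{\frac2\gamma}\Big).
\]

\noindent$(ii)$ $\gamma=1$ and
\[
M\ge C\big(\kappa^2\log^4(e\kappa)+\kappa\,n^{1/3}+\kappa\,n\,\tau^2\big).
\]
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

\begin{remark}
To certify distance alone, take $\delta=0$. Apart from the logarithms at $\gamma=1$, the proof then needs one $\rho\in(0,1]$ with
\[
M\gtrsim\kappa n\rho^2,\qquad M\gtrsim\kappa\rho^{-\gamma},\qquad M\gtrsim\kappa^2\rho^{-2(\gamma-1)} .
\]
The first condition pays for the almost flat directions. The second says that the \emph{value} of $F-F^*$ at radius $\rho\epsilon$ exceeds the slack in \eqref{test}. The third says that its \emph{slope} there exceeds the noise $L/\sqrt M$. Balancing the first against each of the others gives the two dimensional terms of \eqref{rate}.
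\end{remark}

\section{Lower complexity bounds}\label{sec:lower}

Each of these conditions reflects an obstruction that applies to all procedures.

\begin{theorem}\label{th:lower}
For every $\gamma\ge1$ there are $c,\kappa_0>0$ with the following property. Let $n\ge1$, $\kappa\ge\kappa_0$ and $\beta\le1/4$, and consider a procedure that uses $m$ samples and is effective for $(\gamma,\sigma_F)$.

\noindent$(i)$ If it is safe, then $m\ge c\,\M$.

\noindent$(ii)$ If it is safe with margin $\tau\sigma_F\epsilon^\gamma$, where $\tau\in(0,1]$, then $m\ge c\,(\M+\kappa n\tau^{2/\gamma})$.
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

The hard losses vanish along a random half of exponentially many segments, a device from \cite{SSSS,Fel}. We arrange the segments so that the expected loss has $\gamma$-HG. We then change the law, undetectably, so that the minimizer moves to the far end of one segment. This can be done by an event of probability about $1/m$, which gives the second term of \eqref{rate}. It can also be done by a bias of about $1/\sqrt m$ in one coordinate, which gives the third.

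Table \ref{tab} summarizes the results. For $\gamma>1$, safety costs only a constant factor over $\kappa^2$ precisely when $n=O(\kappa)$.

\begin{table}[h]
\centering
\begin{tabular}{l|l|c|c|c|c}
\textbf{Trusted} & \textbf{Guaranteed} & $\gamma=1$ & $1<\gamma<2$ & $\gamma=2$ & $\gamma>2$\\\hline
$L,\gamma,\sigma_F$ & distance \cite{JN,LZZJY,ALD} & $1$&$1$&$1$&$1$\\
$L$ & distance & $n^{1/3}$ & $n^{\gamma/(\gamma+2)}$ & $n^{1/2}$ & $n^{1-1/\gamma}$\\
$L$ & distance and growth & $n$&$n$&$n$&$n$
\end{tabular}
\caption{Order of the optimal sample size in $n$ when all other parameters are fixed. In the last row, $\tau$ is a small positive constant.}\label{tab}
\end{table}

\begin{remark}
The small slack in \eqref{test} is essential. With an additional slack $L\epsilon/\sqrt M$, Algorithm 1 would be safe with margin $\tau\sigma_F\epsilon^\gamma$ for $\tau=\kappa/\sqrt M$. By Theorem \ref{th:lower}$(ii)$ it would then need order $n^{\gamma/(\gamma+1)}$ samples.
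\end{remark}

\begin{remark}
Growth around a point, rather than around a large set, is the appropriate hypothesis for this question. Let $\psi$ be an indicator function, and let $X^*$ contain $x_1,x_2$ with $\norm{x_1-x_2}>2\epsilon$. Replacing the loss by $L\norm{x-x_k}$ with probability $q$ makes $x_k$ the only minimizer. It changes the law of the sample by at most $mq$ in total variation. Letting $q\to0$ shows that a safe procedure returns a point with probability at most $2\beta$, whatever $m$ is.
\end{remark}

\section{Appendix}

\subsection*{Appendix A: upper bounds}

We use one standard tail bound. If $Z_1,\dots,Z_N\in[0,A]$ are adapted and have conditional means at least $b$, then
\begin{align}\label{chernoff}
\PP\Big(\sum_iZ_i\le Nb/2\Big)\le e^{-Nb/(8A)} .
\end{align}
Indeed, by convexity the conditional mean of $e^{-Z_i/A}$ is at most $e^{-(1-1/e)b/A}$. Now apply Markov's inequality and $\frac12-\frac1e\ge\frac18$.

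\begin{proof}[Proof of Lemma \ref{lem:envelope}]
Let $U=Ru$ and $a=\sigma_F(tR)^{\gamma-1}\le L$. The function $\E D$ is $2L$-Lipschitz, and $\sigma_F\norm v^\gamma\ge a(\norm v-tR)$. Hence, for every $v$,
\[
\E D(U)+\chi(v)+3L\norm{U-v}\ge\sigma_F\norm v^\gamma+L\norm{U-v}\ge a(\norm U-tR).
\]
Taking the infimum over $v$ and dividing by $5LR$ gives the first claim.

For the second, $h(z)\ge\lambda h(z)\ge\lambda h(u)-\lambda\norm{z-u}$. Therefore $h_\mu(u)\ge\lambda h(u)-\mu\lambda^2/2$, and we take expectations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:absorb}]
Put $t_j=\rho2^{j/2}\le1$ and $s_j=s(t_j)=s2^{j(\gamma-1)/2}$ for $0\le j<J$. We define $w_0=w,w_1,\dots,w_N$ and write $a_i=\norm{w_i}$. If $a_{i-1}\le2^{-J}W$, step $i$ is \emph{idle} and $w_i=w_{i-1}$. Otherwise it belongs to the phase $j$ with $2^{-j-1}W<a_{i-1}\le2^{-j}W$, and
\[
\mu=\frac{2t_j}{a_{i-1}},\qquad w_i=\frac1\mu\prox_\mu^{h_i}(\mu w_{i-1}).
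\]
The proximal map fixes the origin, so $a_i\le a_{i-1}$. Also $w_{i-1}-w_i\in\partial h_i(\mu w_i)$, so $a_{i-1}-a_i\le1$. The decrements $a_{i-1}-a_i$ in phase $j$ sum to at most $2^{-j}W$.

\emph{A linear minorant.} In phase $j$, the subgradient inequality and $h_i\ge0$ give
\begin{align*}
h_i(u)&\ge\ip{w_{i-1}-w_i}u-\mu\ip{w_{i-1}-w_i}{w_i}\\
&\ge\ip{w_{i-1}-w_i}u-2t_j(a_{i-1}-a_i).
\end{align*}
On idle steps we use $h_i\ge0$. Since $\sum_j2t_j2^{-j}W\le7\rho W$, summing yields
\[
\sum_ih_i(u)\ge\ip wu-a_N\norm u-7\rho W .
\]
If some step is idle, then $a_N\le\rho W$ and the asserted inequality follows.

\emph{Some step is idle.} Strong convexity of the proximal subproblem, used at the origin, gives $\mu^2a_i^2\le\mu^2a_{i-1}^2-2\mu(h_i)_\mu(\mu w_{i-1})$. Condition on the past and apply Lemma \ref{lem:envelope} with $\lambda=\min\{1,s_ja_{i-1}/2\}$:
\[
\E a_i^2\le a_{i-1}^2-\lambda s_ja_{i-1}+\lambda^2\le a_{i-1}^2-\lambda s_ja_{i-1}/2 .
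\]
By Jensen's inequality,
\[
\E[a_{i-1}-a_i]\ge\lambda s_j/4\ge d_j:=\min\{s_j/4,\;s_j^22^{-j}W/16\}.
\]
Let $Z_i=(a_{i-1}-a_i)/d_j$ in phase $j$, and $Z_i=1$ on idle steps. The conditional means are at least $1$. Since $a_{i-1}-a_i\le\min\{1,2^{-j}W\}$, we have $0\le Z_i\le16/s^2$. If no step is idle, then
\[
\sum_iZ_i\le\sum_{j<J}\frac{2^{-j}W}{d_j}\le\frac{8W}s+\frac{16\Lambda}{s^2}\le\frac N2 .
\]
By \eqref{chernoff} this has probability at most $e^{-Ns^2/128}$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $Q$ be a fixed closed ball of radius $1$ whose center has norm $4$, and let $N\ge4/s(1)^2$. Then $\min_Q\sum_{i=1}^Nh_i\ge Ns(1)/2$ with probability at least $1-e^{-Ns(1)/20}$.
\end{lemma}
\begin{proof}
Let $u_1$ be the center of $Q$. Let $u_{i+1}$ be the projection on $Q$ of $u_i-h_i'(u_i)/\sqrt N$, where $h_i'(u_i)$ is a subgradient. For $u\in Q$,
\[
h_i(u_i)-h_i(u)\le\tfrac{\sqrt N}2\big(\norm{u_i-u}^2-\norm{u_{i+1}-u}^2\big)+\tfrac1{2\sqrt N}.
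\]
Hence $\min_Q\sum_ih_i\ge\sum_ih_i(u_i)-\sqrt N$. The variables $h_i(u_i)$ lie in $[0,5]$, and by Lemma \ref{lem:envelope} their conditional means are at least $2s(1)$. Apply \eqref{chernoff} and $\sqrt N\le Ns(1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:growth}]
Split $B$ into groups $I_1,\dots,I_4$ of size $N$. Take $s$ and $W$ from Lemma \ref{lem:absorb}, and put $\Delta=11\rho W$. For large $C_\alpha$, Lemmas \ref{lem:absorb} and \ref{lem:ball} apply to each group. Define
\[
z=\frac1{5L}\sum_{i\in I_3\cup I_4}\zeta_i,\qquad\Phi(u)=\sum_{i\in I_1}h_i(u)+\ip zu,\qquad G=\Phi+\sum_{i\in I_2}h_i .
\]
Define $G'$ in the same way with $(I_1,I_2)$ and $(I_3,I_4)$ exchanged. By \eqref{split} and $\tilde\chi\le\chi$,
\[
\hat F_B(x^*+Ru)-\hat F_B(x^*)\ge\frac{5LR}{4N}\big(G(u)+G'(u)\big).
\]
Suppose that $G,G'\ge\Delta$ on the sphere $\norm u=4$. Then the right side is at least $0.11\,\sigma_F(\rho R)^\gamma$ there, and convexity of $\hat F_B$ extends the bound outwards. By symmetry it suffices to prove $G\ge\Delta$ on the sphere with probability $1-\alpha/2$.

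\emph{Step 1: the noise.} Since $\E\norm z^2\le2N/25$, we have $\norm z\le W/2$ except with probability $800/(Ns^2)$. Condition on such a $z$. It is independent of $I_1$ and $I_2$. Let $\pi=e^{-Ns^2/128}$. Lemma \ref{lem:absorb} with $w=-z$ shows that $\Phi\ge-\Delta$ on the sphere, except with probability $\pi$.

\emph{Step 2: the flat directions.} Let $S=\{u:\norm u=4,\ \Phi(u)\le\Delta\}$. On the rest of the sphere $G\ge\Phi>\Delta$, so only a nonempty $S$ needs attention. Let $\omega$ be an independent standard Gaussian vector. With probability at least $3/4$ we have $\norm\omega\le2\sqrt n$, and then
\[
w(\omega)=\frac W{4\sqrt n}\,\omega-z
\]
has norm at most $W$. By Fubini's theorem and Markov's inequality, except with probability $4\pi$ over $I_1$, the set of such $\omega$ for which the conclusion of Lemma \ref{lem:absorb} fails has Gaussian measure at most $1/4$. For the other such $\omega$ and all $u\in S$,
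\[
\frac W{4\sqrt n}\ip\omega u\le\Phi(u)+\Delta\le2\Delta .
\]
So $\varphi=\sup_{u\in S}\ip\omega u$ is at most $88\rho\sqrt n$ with Gaussian probability at least $1/2$. Since $\mathrm{Var}\,\varphi\le16$, Chebyshev's inequality gives $\E_\omega\varphi\le88\rho\sqrt n+6$. By (F3), $S$ is covered by at most $\exp(C'(n\rho^2+1))$ unit balls centered in $S$, with $C'$ absolute.

\emph{Step 3: removing them.} These balls are independent of $I_2$. By Lemma \ref{lem:ball}, $\sum_{i\in I_2}h_i\ge Ns(1)/2\ge2\Delta$ on all of them, except with probability
\[
\exp\big(C'(n\rho^2+1)-Ns(1)/20\big).
\]
Together with Step 1, this gives $G\ge\Delta$ on $S$.

Finally, $1/s=5\kappa(\rho R)\ge5\kappa(R)=1/s(1)$. Hence the exceptional probabilities sum to at most $\alpha/2$ when $C_\alpha$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:safe}]
Condition on $y$, which lies in $\dom\,\psi$ and is independent of $A_1,\dots,A_T$. Suppose that \eqref{claim} fails. By convexity there is a point $x$, determined by $y$, with $\norm{x-y}=\epsilon$ and $F(x)\le F(y)+\delta$. Let $Y_i=f_i(x)-f_i(y)$. The variables $X_i=1+(Y_i-\E Y_i)/(2L\epsilon)$ are nonnegative with mean $1$. By (F2), each batch $A$ satisfies
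\[
\hat F_A(x)-\hat F_A(y)<F(x)-F(y)+2L\epsilon/M
\]
with probability at least $1/13$, and then it violates \eqref{test}. So all $T$ batches pass with probability at most $(12/13)^T\le\beta$.
\end{proof}

The next two lemmas assume $\gamma$-HG and control the point $y$ that is tested.

\begin{lemma}\label{lem:pilot}
Condition on $x^0$ with $\norm{x^0-x^*}\le\epsilon/2$. Fix $K\le\bar K$ and put $r_j=2^{j-K-3}\epsilon$. If $\sigma_Fr_j^{\gamma-1}\ge3\eta_j$ for $1\le j\le K$, then $F(y^K)-F^*\le90\,r_1\eta_1/\beta$ with probability at least $1-\beta/5$.
\end{lemma}
\begin{proof}
Step $j$ uses $\mu=r_j/\eta_j$. We claim that its input $v$ satisfies $\norm{v-x^*}\le4r_j$. This holds for $j=K$.

Let $p=\prox_\mu^F(v)$ and $d=\norm{p-x^*}$. We have $\ip{v-p}{p-x^*}\ge\mu(F(p)-F^*)\ge\mu\sigma_Fd^\gamma$. If $d>r_j$, this gives $\norm{v-x^*}\ge d+\mu\sigma_Fd^{\gamma-1}>4r_j$, a contradiction. Hence $d\le r_j$. By \eqref{inexact}, the output of the step is within $r_j$ of $p$, except with probability $\beta/(20j^2)$. It is then within $2r_j=4r_{j-1}$ of $x^*$. So the claim holds for all $j$, except with probability $\beta/10$.

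For the last step we use the stability argument of \cite{SSSS}. Condition on its input $v$. Replacing one sample of $B_1$ changes the $\frac1\mu$-strongly convex proximal objective by a $\frac{2L}M$-Lipschitz function. It therefore moves $y^K$ by at most $2L\mu/M$. By exchangeability, $\E[F(y^K)-\hat F_{B_1}(y^K)]\le2L^2\mu/M$. Comparing the proximal objective at $y^K$ and at $x^*$ now gives
\[
\E F(y^K)-F^*\le\frac{\norm{v-x^*}^2}{2\mu}+\frac{2L^2\mu}M\le9r_1\eta_1 .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:eval}
Let $Y\subset\dom\,\psi$ be a fixed finite set, $t>0$ and $|A|=M$. With probability at least $1-(16\kappa(t)^2+32|Y|\kappa(t))/M$, every $y\in Y$ satisfies
\[
\big|\hat F_A(y)-\hat F_A(x^*)-(F(y)-F^*)\big|\le\tfrac12\max\{F(y)-F^*,\,\sigma_Ft^\gamma\}.
\]
\end{lemma}
\begin{proof}
Let $u=y-x^*$ and let $\Gamma$ be the maximum on the right. Considering $\norm u\le t$ and $\norm u>t$ separately shows that $L\norm u\le\kappa(t)\Gamma$. We bound the two random terms in \eqref{split}.

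The average of the $\zeta_i$ has norm at most $L/(4\kappa(t))$, except with probability $16\kappa(t)^2/M$. The linear term is then at most $\Gamma/4$ in absolute value, for all $y$ at once.

Next, $\mathrm{Var}\,D(u)\le2L\norm u\,\E D(u)\le2\kappa(t)\Gamma^2$. So for each $y$ the average of $D(u;\xi_i)$ is within $\Gamma/4$ of its mean, except with probability $32\kappa(t)/M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Put $R=\epsilon/8$,
\[
\rho=\min\Big\{1,\max\big\{n^{-\frac1{\gamma+2}},\ (\kappa/n)^{\frac1{2\gamma}},\ 8(40\tau)^{\frac1\gamma}\big\}\Big\},\qquad r=\rho R .
\]
Then $\delta\le\sigma_Fr^\gamma/40$. Let $\ell=1$ if $\gamma>1$, and $\ell=\log^4(en)$ if $\gamma=1$. The hypothesis on $M$ implies
\begin{align}\label{three}
M\ge C_1\big(\kappa n\rho^2+\kappa\rho^{-\gamma}+\ell\,\kappa^2\rho^{-2(\gamma-1)}\big),
\end{align}
where $C_1$ is as large as we wish if $C(\gamma,\beta)$ is large. For $\gamma=1$ this uses $\kappa^2\log^4(en)=O(\kappa^2\log^4(e\kappa)+\kappa n^{1/3})$, which follows by separating $n\le\kappa^6$ from $n>\kappa^6$. Since $L\epsilon=\kappa\sigma_F\epsilon^\gamma$, the middle term of \eqref{three} gives $2L\epsilon/M\le\sigma_Fr^\gamma/40$.

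\emph{Growth on the batches.} Apply Theorem \ref{th:growth} with $\alpha=\beta/(5T+5)$. Except with probability $\beta/5$, each $B\in\{B_0,A_1,\dots,A_T\}$ satisfies
\begin{align}\label{outside}
\hat F_B(x)\ge\hat F_B(x^*)+0.1\,\sigma_Fr^\gamma\qquad\text{for }\norm{x-x^*}\ge\epsilon/2 .
\end{align}
When this holds for $B_0$, the point $x^0$ exists and $\norm{x^0-x^*}\le\epsilon/2$.

\emph{One run is accurate.} Choose $K$ with $t:=2^{-K-2}\epsilon\in(r/200,r/100]$. Then $K\le9+\log_2(1/\rho)\le\bar K$, because $M\ge C_1/\rho$. Also $\kappa(t)\le1600^{\gamma-1}\kappa\rho^{1-\gamma}$. In Lemma \ref{lem:pilot} we have $r_j=2^{j-1}t$, and its hypothesis reads
\[
M\ge\frac{180}\beta\,\kappa(t)^2\max_{j\le K}j^44^{-(j-1)(\gamma-1)} .
\]
The maximum is at most $\ell$ times a constant depending on $\gamma$, so the hypothesis follows from \eqref{three}. The same bound gives $90t\eta_1/\beta\le\sigma_Ft^\gamma$. Hence $F(y^K)-F^*\le\sigma_Ft^\gamma$, except with further probability $\beta/5$.

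\emph{Selection and test.} Apply Lemma \ref{lem:eval} to $A_0$ with $Y=\{y^1,\dots,y^{\bar K}\}$, and to each of $A_1,\dots,A_T$ with $Y=\{y\}$. In each case $Y$ is independent of the batch. Since $\bar K\le2\sqrt M$, \eqref{three} makes the total exceptional probability at most $\beta/5$. Then
\[
\hat F_{A_0}(y)-\hat F_{A_0}(x^*)\le\hat F_{A_0}(y^K)-\hat F_{A_0}(x^*)\le1.5\,\sigma_Ft^\gamma,
\]
which forces $F(y)-F^*\le3\sigma_Ft^\gamma$. Consequently $\norm{y-x^*}\le3t\le\epsilon/2$, and on each test batch $A$,
\[
\hat F_A(y)-\hat F_A(x^*)\le4.5\,\sigma_Ft^\gamma\le0.045\,\sigma_Fr^\gamma .
\]
If $\norm{x-y}=\epsilon$, then \eqref{outside} applies to $x$ and gives
\[
\hat F_A(x)-\hat F_A(y)\ge0.055\,\sigma_Fr^\gamma\ge\delta+2L\epsilon/M .
\]
So all tests pass with probability at least $1-\beta$.
\end{proof}

\subsection*{Appendix B: lower bounds}

Rescaling the variable and the objective preserves $\kappa$ and $\tau$. We may therefore take $L=1$, $\epsilon=1/5$ and $\sigma_F=5^{\gamma-1}/\kappa$. Below, $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change between occurrences.

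Let $\rho\in(0,1/4]$ and an integer $H$ satisfy
\begin{align}\label{dimension}
n-1\ge C_0\rho^{-2}\log(2H).
\end{align}
Take $V\in\rset^{(n-1)\times H}$ from (F4), with columns $v_j$. Write $x=(a,z)\in\rset\times\rset^{n-1}$. For $S\subseteq\{1,\dots,H\}$ define
\[
p_j=(\rho,v_j),\qquad Q_S=\mathrm{conv}\big(\{0\}\cup\{p_j:j\in S\}\big).
\]
Note that $3/4\le\norm{p_j}<2$.

\begin{lemma}\label{lem:geometry}
For every $S$ and every $x=(a,z)$,
\[
\norm x\le4\,\dist_{Q_S}(x)+4\,\dist_{Q_{S^c}}(x)+5|a| .
\]
\end{lemma}
\begin{proof}
Let $d_1,d_2$ be the two distances and $(a_k,V\lambda_k)$, $k=1,2$, the nearest points. Here $\lambda_1,\lambda_2\ge0$ have disjoint supports, and $a_k=\rho\norm{\lambda_k}_1\le|a|+d_k$. By (F4),
\[
\norm{\lambda_1}\le\norm{\lambda_1-\lambda_2}\le\norm{V\lambda_1-V\lambda_2}+a_1+a_2\le d_1+d_2+a_1+a_2 .
\]
Using (F4) again,
\[
\norm z\le d_1+\norm{\lambda_1}+a_1\le2(d_1+d_2)+2(a_1+a_2)\le4(d_1+d_2)+4|a| .\qedhere
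\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $E$ be the event that the procedure returns a point of norm at most $1/5$. On a problem with $\gamma$-HG around $0$, safety and effectiveness give $\PP(E)\ge1-2\beta\ge1/2$. Call a problem \emph{far} if the assumed safety property forces $\PP(E)\le1/4$. This is so, in particular, when all its minimizers have norm above $2/5$. We reach a contradiction whenever the law of the sample under the first problem is at total variation distance less than $1/4$ from its law under a mixture of far problems with the same $\psi$. We use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

\emph{Step 1: the term $\kappa^2$.} Let $f=-\varsigma a$ with a random sign $\varsigma$, and let $\psi=\sigma_F\norm x^\gamma+\iota_{\{\norm x\le1\}}$. If $\E\varsigma=0$, then $\gamma$-HG holds around $0$. Suppose instead that $\E\varsigma=\theta:=1/(10\sqrt m)$. If $\theta>\gamma\sigma_F$, the only minimizer is $(1,0)$, so the problem is far. The two laws of the sample have $\chi^2=(1+\theta^2)^m-1<0.02$. Hence $\theta\le\gamma\sigma_F$, that is,
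\begin{align}\label{first}
m\ge c\kappa^2 .
\end{align}

\emph{Step 2: a problem with growth.} Put $p=4\cdot16^\gamma\sigma_F$, and choose $\kappa_0$ so that $p\le1$. Let $H=\lceil100e^{pm}\rceil$, and suppose that $\rho$ satisfies \eqref{dimension}. Under $P_0$, let $\xi=(b,S,\varsigma)$ have independent components: $b$ is Bernoulli with mean $p$, $S$ is a uniform subset of $\{1,\dots,H\}$, and $\varsigma$ is a uniform sign. Define
\[
f(x;\xi)=\tfrac12\,b\,\dist_{Q_S}(x)-\tfrac12\,\varsigma a,\qquad\psi(x)=10^\gamma\sigma_F|a|^\gamma+\iota_{\{\norm x\le2,\ |a|\le\rho\}}(x).
\]
The losses are convex and $1$-Lipschitz, and $F(0)=0$. Let $x\in\dom\,\psi$. If $|a|\ge\norm x/10$, then $F(x)\ge\psi(x)\ge\sigma_F\norm x^\gamma$. Otherwise Lemma \ref{lem:geometry} and the symmetry between $S$ and $S^c$ give $\E\,\dist_{Q_S}(x)\ge\norm x/16\ge(\norm x/16)^\gamma$, and again $F(x)\ge\sigma_F\norm x^\gamma$. So $\gamma$-HG holds around $0$.

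\emph{Step 3: indistinguishable problems.} Let $0\le\theta\le1/(10\sqrt m)$ and $0\le q\le1/(10m)$. Put $e_j=1$ if $j\in S$ and $e_j=-1$ otherwise. In problem $j$, the variable $\xi$ has density
\[
\ell_j=(1+\theta\varsigma)(1+b\,e_j)
\]
with respect to $P_0$. Independently, with probability $q$, the loss is replaced by $\norm{x-p_j}$. In this problem $\E\varsigma=\theta$, and $j\in S$ whenever $b=1$.

We have $\E_0[\ell_j\ell_k]=(1+\theta^2)(1+p\,\mathbf 1_{j=k})$. For $q=0$, the uniform mixture over $j$ of the laws of the sample therefore satisfies
\[
1+\chi^2\le e^{m\theta^2}\big(1+e^{pm}/H\big)<1.021 .
\]
The replacements add at most $mq\le0.1$ to the total variation, which thus stays below $0.18$. So the problems $j=1,\dots,H$ cannot all be far.

\emph{Step 4: three ways to make them far.}

(a) Take $\theta=0$ and $q=1/(10m)$. The objective $F_j$ of problem $j$ satisfies $F_j(x)\ge q\norm{x-p_j}$ and $F_j(p_j)=10^\gamma\sigma_F\rho^\gamma$. If $10^\gamma\sigma_F\rho^\gamma\le q/4$, every minimizer is within $1/4$ of $p_j$ and so has norm at least $1/2$. The problems are therefore far when
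\[
\rho\le\rho_a:=c\,(\kappa/m)^{1/\gamma}.
\]

(b) Let $\gamma>1$, and take $q=0$ and $\theta=1/(10\sqrt m)$. If $\gamma10^\gamma\sigma_F\rho^{\gamma-1}\le\theta/2$, then $10^\gamma\sigma_F|a|^\gamma-\theta a/2$ has the unique minimizer $a=\rho$ on $[-\rho,\rho]$. The expected distance term is nonnegative and vanishes at $p_j$. It vanishes at no other point with $a=\rho$, because $b=1$, $S=\{j\}$ has positive probability. So $p_j$ is the only minimizer, and the problems are far when
\[
\rho\le\rho_b:=c\,(\kappa^2/m)^{\frac1{2(\gamma-1)}}.
\]

(c) In part $(ii)$, take $\theta=q=0$. Then $F_j\ge0$ and $F_j(p_j)=10^\gamma\sigma_F\rho^\gamma$. If this value is at most $\delta=\tau\sigma_F5^{-\gamma}$, then $x=p_j$ violates \eqref{claim} for every $\norm y\le1/5$. The problems are far when
\[
\rho\le\rho_c:=\tau^{1/\gamma}/50 .
\]

\emph{Step 5: conclusion.} By Steps 3 and 4, \eqref{dimension} must fail for $\rho=\min\{1/4,\rho_\ast\}$, where $\rho_\ast$ is any applicable one of $\rho_a,\rho_b,\rho_c$. By \eqref{first}, $\log(2H)\le pm+6\le Cm/\kappa$. Therefore
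\[
m\ge c\,\kappa\,n\,\min\{1/4,\rho_\ast\}^2 .
\]
If the minimum equals $1/4$, then $m\ge c\kappa n$. Together with \eqref{first} this implies all the claims, because the last term of \eqref{rate} equals $(\kappa^2)^{1/\gamma}(\kappa n)^{1-1/\gamma}$. Otherwise, solving for $m$ in the three cases gives
\[
m\ge c\,\kappa\,n^{\frac\gamma{\gamma+2}},\qquad m\ge c\,\kappa^{1+\frac1\gamma}n^{1-\frac1\gamma},\qquad m\ge c\,\kappa\,n\,\tau^{\frac2\gamma}.
\]
For $\gamma=1$ the middle bound is \eqref{first}. This proves $(i)$. A procedure that is safe with a margin is safe, so $(ii)$ follows as well.
\end{proof}

\end{document}
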